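# New Links in Best Response Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-layer network formation, a designer pays a fixed cost per edge and earns a benefit $b(k)$ for each edge of a reference network whose ends are placed $k$ hops apart. An optimal design, or best response, may contain *new links*, which are absent from the reference network. We ask where such links are needed. Let $b$ be nonincreasing with limit zero, and let $q\ge4$ be an integer. We prove that new links can always be confined to pairs joined by more than $q$ internally disjoint reference paths if and only if $b(k-1)-b(k)\ge(q-1)(b(k)-b(k+1))$ for all $k\ge2$. For $b(k)=\delta^k$ with $\delta\le1/3$, the exact number of paths that can be guaranteed is $\lfloor1/\delta\rfloor+2$. For $q=2,3$ we prove that the inequality is necessary, and that the stronger condition $b(k+1)\le b(k)/q$ is sufficient. For each fixed $q\ge2$, the inequality also gives a polynomial-time algorithm for reference networks of treewidth at most $q$. Finally, when $b$ is convex, every outerplanar network has a best response with no new links.

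## I. Introduction

Many transportation and communication networks are shaped by a trade-off between the cost of links and the value of short routes. The connections model of Jackson and Wolinsky [1] and the network creation game of Fabrikant et al. [2] are standard descriptions of this trade-off. In their basic forms, every pair of nodes matters equally. Moradi Shahrivar and Sundaram [3] introduced a two-layer model in which a reference network lists the pairs that matter, and a second network is designed as a best response to it. They proved that finding a best response is NP-hard, and they described best responses to forests and to networks with a spanning star.

The designer in this model may link any two nodes. An airline, for example, may fly between two cities that exchange no passengers, purely to shorten other itineraries. An example in [3] shows that such new links can be unavoidable even when the reference network is a ring. This possibility is an obstacle to using the structure of the reference network. Even if that network is assembled from loosely connected pieces, it is unclear whether they can be served separately. The reductions in [3] handle isolated nodes and leaves, and they separate components when edges are expensive and every induced subgraph has a 2-spanner forest [3, Lemmas 6, 8 and 9].

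Here we ask which pairs of nodes can need a new link. The answer relates the connectivity of the pair in the reference network to the decay of the benefit function. For each $q\ge4$, we characterize the benefit functions (nonincreasing, with limit zero) under which no link is ever needed across a separator of at most $q$ nodes. They are those whose successive decrements shrink by a factor of at least $q-1$. For $q=2,3$ this condition remains necessary, but on general networks we prove sufficiency only under a stronger one.

We then turn to specific reference networks, where the condition suffices for every $q\ge2$. If the treewidth is at most $q$, some best response respects any given tree decomposition of that width, and it can be found in polynomial time for fixed $q$. For $q=2$ the condition is ordinary convexity. Thus the problem is tractable on series-parallel networks for all convex benefits, including $b(k)=\delta^k$ for every $0<\delta<1$. We also show that the ring example of [3] depends on a failure of convexity.

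## II. Definitions

Graphs (or networks) are finite, simple and undirected. We write $|H|$ for the number of edges of $H$, and $H[K]$ for the subgraph induced by a node set $K$. For a pair $e=xy$, the distance between $x$ and $y$ in $H$ is $d_H(e)$, which is infinite if there is no path.

A *separation* of $G=(N,E)$ is a partition $(A,S,B)$ of $N$ such that $G$ has no edge between $A$ and $B$. The set $S$ may be empty. For nonadjacent nodes $x,y$, let $\kappa_G(x,y)$ be the maximum number of internally node-disjoint paths between them. By Menger's theorem, this is the minimum of $|S|$ over separations with $x\in A$ and $y\in B$.

A graph is *chordal* if every cycle of length at least four has a chord. A *$q$-completion* of $G$ is a chordal supergraph on $N$ whose cliques have at most $q+1$ nodes. One exists exactly when $G$ has treewidth at most $q$, and this property passes to minors. We call graphs of treewidth at most two *series-parallel*. Outerplanar graphs are series-parallel and contain no subdivision of $K_{2,3}$. See [5] for these facts.

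## III. Two-Layer Distance-Based Utility

Throughout, a *benefit function* is a nonincreasing function $b:\{1,2,\dots\}\to\mathbb R_{\ge0}$ with $\lim_{k\to\infty}b(k)=0$, and we put $b(\infty)=0$. In [3], $b$ is specified only up to distance $|N|-1$. We use one function for networks of all sizes.

Given a reference network $G=(N,E)$ and an edge cost $c>0$, the utility of a network $H$ on $N$ is
$$
u(H|G)=\sum_{e\in E}b(d_H(e))-c|H|. \tag{1}
$$
A maximizer of (1) is a *best response* (BR) to $G$. An edge of $H$ that is not in $E$ is a *new link*.

## IV. New Links and Disjoint Paths

The following example shows how parallel paths can make a new link worthwhile.

**Example 1.** Let $G=K_{2,q}$ with $q\ge2$, let $\{v,z\}$ be a side of size two, and take $c=b(1)>0$. In a subgraph of $G$, each edge that is built exactly pays for itself. An omitted edge earns at most $b(3)$, because $G$ is bipartite. It earns nothing unless its ends are connected, and at most $q-1$ omitted edges have connected ends, because $G$ has cycle rank $q-1$. Every subgraph therefore has utility at most $(q-1)b(3)$.

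The spanning star centered at $z$ contains the new link $vz$ and has utility $qb(2)-b(1)$. It beats every subgraph whenever
$$
b(1)-b(2)<(q-1)\big(b(2)-b(3)\big).
$$

This suggests the following definitions.

**Definition 1.** Let $q\ge2$ be an integer. A benefit function is *$q$-convex* if
$$
b(k-1)-b(k)\ge(q-1)\big(b(k)-b(k+1)\big)\qquad\text{for all }k\ge2. \tag{2}
$$
It is *$q$-steep* if $b(k+1)\le b(k)/q$ for all $k\ge1$.

Every $q$-steep function is $q$-convex, and 2-convexity is ordinary convexity.

**Definition 2.** A benefit function has *property $P_q$* if, for every reference network $G$ and every $c>0$, there is a BR in which each new link $xy$ satisfies $\kappa_G(x,y)>q$.

Our main result is the following.

**Theorem 1.** *Let $b$ be a benefit function and let $q\ge2$ be an integer.*

1. *If $b$ has property $P_q$, then $b$ is $q$-convex.*
2. *If $q\ge4$ and $b$ is $q$-convex, then $b$ has property $P_q$.*
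3. *If $b$ is $q$-steep, then $b$ has property $P_q$.*

*In particular, for $q\ge4$, property $P_q$ is equivalent to $q$-convexity.*

The function $\delta^k$ is $q$-convex exactly when $q\le1+1/\delta$. This gives a sharp threshold for the benefit function of the connections model [1].

**Corollary 1.** *Let $b(k)=\delta^k$ with $0<\delta\le1/3$. For every $G$ and $c$, there is a BR in which each new link $xy$ satisfies $\kappa_G(x,y)\ge\lfloor1/\delta\rfloor+2$. This bound cannot be increased for any such $\delta$.*

We prove parts 2 and 3 of Theorem 1 in the next two subsections. Part 1 is proved in Appendix A.

### A. Some Properties of Canonical Best Responses

Fix $q\ge2$ and write $\beta=q-1$. To resolve ties, we call a BR *canonical* if it maximizes
$$
\Psi(H)=\sum_{e\in E}(q+1)^{-d_H(e)}
$$
among all BRs. An edge $e\in E$ is *served* by $H$ if $d_H(e)<\infty$.

We will compare a canonical BR $H$ with a random network $H'$ on $N$. The *gain* of a served edge is
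$$
\Gamma_e=d_H(e)-d_{H'}(e)\in\mathbb Z\cup\{-\infty\}.
$$

**Lemma 1.** *Let $H$ be a canonical BR, and let $H'$ be a random network with $\mathbb E|H'|\le|H|$. Suppose that one of the following holds.*

*(a) The function $b$ is $q$-convex, and every served edge satisfies $\mathbb E[\beta^{\Gamma_e}]\ge1$ (if $q\ge3$) or $\mathbb E[\Gamma_e]\ge0$ (if $q=2$).*

*(b) The function $b$ is $q$-steep, and every served edge satisfies $\mathbb E[q^{\Gamma_e}\mathbf 1\{\Gamma_e\ge0\}]\ge1$.*

*Then no served edge has a positive gain with positive probability.*

*Proof.* In case (a), let $f(x)=(\beta^x-1)/(\beta-1)$, read as $f(x)=x$ when $q=2$. Put $D(i)=b(i)-b(i+1)$. By (2), $D(i)\ge\beta^{d-i}D(d)$ for $i\le d$, and the reverse inequality holds for $i\ge d$. Summing between $k$ and $d$ gives
$$
b(k)-b(d)\ge\beta D(d)\,f(d-k). \tag{3}
$$
For $q\ge3$ this extends to $k=\infty$ by taking limits. For $q=2$ the hypothesis excludes $\Gamma_e=-\infty$.

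In case (b), we have instead
$$
b(k)-b(d)\ge b(d)\big(q^{d-k}\mathbf 1\{k\le d\}-1\big). \tag{4}
$$

Take $d=d_H(e)$ and $k=d_{H'}(e)$. In each case the right side has nonnegative expectation. Unserved edges have no benefit to lose, so $\mathbb E\,u(H'|G)\ge u(H|G)$. Hence every possible outcome of $H'$ is a BR.

The function $(q+1)^{-k}$ also satisfies (3) and (4), strictly when $k<d$. A positive gain with positive probability would therefore give $\mathbb E\,\Psi(H')>\Psi(H)$, contrary to the choice of $H$. ∎

Now fix a separation $(A,S,B)$ of $G$. An edge of $H$ is *crossing* if it joins $A$ to $B$. Let $H_0$ be $H$ with its crossing edges deleted. A *cluster* is the node set of a component, with at least one edge, of the graph of crossing edges. A cluster $C$ contains at least $|C|-1$ crossing edges.

We will rebuild a cluster on top of $H_0$ in one of two ways.

- To *split* $C$, add a spanning star on $C\cap A$ and one on $C\cap B$. This adds at most $|C|-2$ edges.
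- To *center* $C$ at a node $s$, join $s$ to every node of $C\setminus\{s\}$. This adds at most $|C|$ edges, and at most $|C|-1$ if $s$ has an $H_0$-neighbor in $C$.

Call a served edge *safe* if some shortest path in $H$ between its ends has either no crossing edges or exactly two, which are consecutive. Two consecutive crossing edges begin and end on the same side of one cluster. Thus a safe edge has nonnegative gain whenever each cluster is split or centered.

**Lemma 2.** *If a BR $H$ has a crossing edge, then some served edge is unsafe. Moreover, a path of $H$ that joins the ends of an edge of $G$ and has exactly one crossing edge must meet $S$.*

*Proof.* If all served edges were safe, splitting every cluster would save an edge and lose no benefit. For the second statement, a path that avoids $S$ and crosses exactly once has one end in $A$ and the other in $B$. Such nodes are not adjacent in $G$. ∎

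### B. Proof of the Sufficient Conditions

By Menger's theorem, parts 2 and 3 of Theorem 1 follow from the next lemma. Its proof mixes an expensive deviation, in which all clusters share one hub, with a cheaper one that treats them separately.

**Lemma 3.** *Suppose that $b$ is $q$-convex with $q\ge4$, or $q$-steep with $q\ge2$. Then a canonical BR has no crossing edge for any separation with $|S|\le q$.*

*Proof.* Suppose that a canonical BR $H$ has a crossing edge. Choose a list of nodes $s_1,\dots,s_q$, with repetitions allowed, that includes every node of $S$. For a cluster $C$, let $J_C$ be the set of indices $i$ for which $s_i$ has an $H_0$-neighbor in $C$. When the cluster is understood, write
$$
j=|J_C|,\qquad y=1-j/q.
$$

Set $p=2/5$ in the $q$-convex case and $p=1/2$ in the $q$-steep case. Construct $H'$ from $H_0$ as follows.

- With probability $p$, make a *global move*: choose one uniform index $i\in\{1,\dots,q\}$ and center every cluster at $s_i$.
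- Otherwise, make a *local move*, treating the clusters independently. A cluster with $j=0$ is split. A cluster with $j\ge1$ is split with conditional probability $py/(1-p)$, and is otherwise centered at $s_i$ for a uniform $i\in J_C$.

We first count edges. A cluster $C$ receives at most $|C|$ edges, and it receives more than $|C|-1$ with probability at most $py$. It is split, and so receives at most $|C|-2$, with probability at least $py$. Thus it receives at most $|C|-1$ edges on average, and $\mathbb E|H'|\le|H|$.

Safe edges always have nonnegative gain. Let $e$ be an unsafe served edge, and fix a shortest path between its ends. There are three cases.

*Case 1: The path has at least two crossing edges.* The subpath from the first crossing edge through the last has length at least three, since $e$ is unsafe. The global move puts its ends within distance two, and the rest of the path lies in $H_0$. Hence $\Gamma_e\ge1$ with probability at least $p$. The relevant expectation in Lemma 1 is at least $2\beta/5>1$ in the $q$-convex case, and at least $q/2\ge1$ in the $q$-steep case.

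In the remaining cases, the path has exactly one crossing edge, in some cluster $C$. By Lemma 2, after reversing the path if necessary, it contains a subpath $x\,x'\cdots t$ with $xx'$ crossing and $t\in S$. Let $L\ge1$ be the length of the part from $x'$ to $t$. Centering $C$ at $t$ replaces this subpath by the edge $xt$. Centering $C$ anywhere puts $x$ and $x'$ within distance two. Therefore
$$
\Gamma_e\ge L\ \text{ if $C$ is centered at $t$},\qquad
\Gamma_e\ge-1\ \text{ if $C$ is centered at any node}. \tag{5}
$$

*Case 2: $L\ge2$.* The global move alone suffices. In the $q$-convex case,
$$
\mathbb E[\beta^{\Gamma_e}]\ge\frac25\cdot\frac{\beta^2+(q-1)/\beta}{q}
=\frac25\Big(q-2+\frac2q\Big)\ge1,
$$
since $q\ge4$. In the $q$-steep case, the expectation in Lemma 1(b) is at least $q^2/(2q)\ge1$.

*Case 3: $L=1$.* Now $t$ has an $H_0$-neighbor in $C$, so $t=s_i$ for some $i\in J_C$, and $y<1$. The probability that $C$ is centered in a local move is $1-p-py$.

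In the $q$-steep case, $C$ is centered at $t$ with probability at least
$$
\frac1{2q}+\frac{1-y}{2j}=\frac1q,
$$
which gives the inequality in Lemma 1(b).

In the $q$-convex case, the global move contributes at least
$$
\frac25\cdot\frac{\beta+(q-1)/\beta}{q}=\frac25
$$
to $\mathbb E[\beta^{\Gamma_e}]$. Given that $C$ is centered in a local move, (5) bounds the conditional expectation below by
$$
\frac{\beta+(j-1)/\beta}{j}
=1+\frac{\beta-1}{\beta}\cdot\frac{y}{1-y}
\ge\frac{3-y}{3(1-y)},
$$
where we used $\beta\ge3$. The local move thus contributes at least
$$
\frac{3-2y}{5}\cdot\frac{3-y}{3(1-y)}
=\frac35+\frac{2y^2}{15(1-y)}\ge\frac35.
$$
The two contributions sum to at least one.

The hypotheses of Lemma 1 now hold for every served edge. In all three cases, an unsafe edge has positive gain with positive probability. Such an edge exists by Lemma 2, which contradicts Lemma 1. ∎

**Remark 1.** The argument controls each reference edge separately. Parts 2 and 3 of Theorem 1 therefore remain true if the benefits in (1) are multiplied by arbitrary positive traffic weights.

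### C. Comparison to Other Network Design Problems

The closest earlier results concern trees. Hu [7] showed that a Gomory–Hu tree of the weighted demand graph minimizes the total demand-weighted distance among all trees on the node set. Naves and Shepherd [8] characterized the graphs in which every subgraph, under every weighting, contains a Gomory–Hu tree of itself. These are the graphs whose blocks are outerplanar or $K_4$, and the basic obstruction is $K_{2,3}$. Those results rest on the correspondence between tree edges and cuts. A best response may have any number of cycles and has a nonlinear objective, so that correspondence is unavailable. The outerplanar statement in Theorem 2 below is a counterpart of their result in this setting.

Demand-aware network design [9], [10] also permits links outside the demand graph. It imposes a degree bound in place of an edge cost, and the cited results concern approximation and hardness. The interconnection game of [4] uses distance-based utilities, but each player builds links only from its own node.

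Our rebuilding operations extend the rewiring of isolated nodes and leaves in [3, Lemmas 6 and 8]. The device of replacing a graph by a random one while controlling each distance on average is familiar from the work of Alon, Karp, Peleg and West [6].

## V. Best Responses to Specific Networks

The proofs for this section are in Appendix B. We begin with networks that have several components or cut nodes. A *block* is a maximal connected subgraph with no cut node of its own.

**Corollary 2.** *Suppose that $b$ is 4-convex or 2-steep, as holds for $b(k)=\delta^k$ with $\delta\le1/2$. Then, for every $G$ and $c$, any union of BRs to the blocks of $G$, one for each block, is a BR to $G$.*

Lemma 3 needed $q\ge4$ for $q$-convex functions because it had to coordinate many clusters. The restriction disappears when the crossing edges form one star.

**Lemma 4.** *Let $q\ge2$, let $b$ be $q$-convex, and let $H$ be a canonical BR. Consider a separation with $|S|\le q$. If some node is incident with every crossing edge, then there are no crossing edges.*

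Repeated use of this lemma gives the following result.

**Theorem 2.** *Let $q\ge2$, let $b$ be $q$-convex, and let $H$ be a canonical BR to $G$.*

1. *No node of degree at most $q$ in $G$ is incident with a new link.*
2. *$H$ is a subgraph of every $q$-completion of $G$.*
3. *If $q=2$ and $G$ is series-parallel, then every new link $xy$ has $\kappa_G(x,y)\ge3$. If moreover $G$ is outerplanar, then $H$ is a subgraph of $G$.*

In particular, a ring needs no new links when $b$ is convex. The benefit values $1.01, 0.85, 0.8, 0.2, 0.1$ in [3, Example 1] violate convexity at distance three.

Part 2 restricts the search space enough to permit dynamic programming.

**Theorem 3.** *Fix $q\ge2$. If $b$ is $q$-convex and $G$ has $n$ nodes and treewidth at most $q$, then a BR can be computed from $G$, $c$ and $b(1),\dots,b(n-1)$ in $n^{O(q^2)}$ arithmetic operations.*

## VI. Summary and Future Work

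We related the new links in a best response to the connectivity of the reference network. For $q\ge4$, the $q$-convex benefit functions are exactly those under which links across separators of at most $q$ nodes are never needed. For every fixed $q\ge2$, $q$-convexity also makes the best response problem tractable on networks of treewidth at most $q$.

Two questions remain open. (1) We have not proved that $q$-convexity implies $P_q$ when $q=2$ or $q=3$. These cases would extend Corollary 1 to all $\delta<1$. (2) We do not know the complexity of finding a best response to a series-parallel network when the benefit function is not convex.

## Appendix A: Proof of Part 1 of Theorem 1

Call a network *conforming* if all its new links have $\kappa_G>q$. For a function $b$ that is not $q$-convex, we construct $G$ and $c$ for which no conforming network is a BR.

To *inflate* an edge of a graph, add $M-2$ private nodes that form a clique $K$ together with its two ends. These ends are the *ports* of $K$. The ports separate the private nodes from the rest of the graph. In a conforming network, all edges at private nodes therefore stay inside $K$.

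The *contribution* of $K$ is the benefit of its pairs minus the cost of the edges built inside it. A spanning star on $K$ gives the contribution
$$
\sigma=\binom M2b(2)-(M-1)\varepsilon,\qquad \varepsilon=c-b(1)+b(2).
$$

**Lemma 5.** *Let $c\ge b(1)$ and $b(h+1)<b(2)$, and let $M$ be sufficiently large in terms of $b,c,h$. Suppose that $H$ is conforming, and that every path of $H$ between the ports that uses no edge inside $K$ has length at least $h$. Then $K$ contributes at most $\sigma$.*

*Proof.* Let $H[K]$ have $m$ edges and $\gamma$ components, so that $m\ge M-\gamma$. Crediting each nonadjacent pair with $b(2)$ bounds the contribution by
$$
\binom M2b(2)-m\varepsilon\le\sigma+(\gamma-1)\varepsilon.
$$
This settles $\gamma=1$. If $\gamma\ge2$, at least $(\gamma-1)M/2$ pairs have their ends in different components of $H[K]$. Each of them, except possibly the pair of ports, is at distance at least $h+1$. We may thus subtract $(\gamma-1)(M/2-1)(b(2)-b(h+1))$ from the bound. This exceeds $(\gamma-1)\varepsilon$ for large $M$. ∎

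Now suppose that (2) fails at some $k\ge2$, so that
$$
\eta=qb(k)-b(k-1)-(q-1)b(k+1)>0.
$$
In particular, $b(k)>0$. We distinguish three cases, and choose $M$ last whenever it is needed.

*Case 1: $k=2$.* Use Example 1. All nonadjacent pairs of $K_{2,q}$ have $\kappa_G\le q$. Hence conforming networks are subgraphs, and the star beats them all.

*Case 2: $k\ge3$ and $b(2)=b(3)$.* Choose $r\ge4$ with $b(r)<b(2)$, and set $c=(r+1)b(1)$. Obtain $G$ by inflating every edge of a cycle $a_1a_2\cdots a_r$. Any two nonadjacent nodes are separated by two ports, so conforming networks are subgraphs. By Lemma 5 with $h=r-1$, their utility is at most $r\sigma$.

For each $i$, build the star centered at $a_i$ on the clique with ports $a_i,a_{i+1}$ (indices modulo $r$). This has utility $r\sigma$. Now replace the $r$ cycle edges by the $r-1$ edges $a_1a_i$, $i\ne1$. This saves $c$, while the $r$ pairs of consecutive ports lose at most $b(1)$ each. The only other reference distances that can increase go from two to three, which loses nothing. The resulting utility exceeds $r\sigma$.

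*Case 3: $k\ge3$ and $b(2)>b(3)$.* Choose an integer $r$ with $r\eta>qb(1)$ and $rb(k-1)\ge b(1)$, and set $c=rb(k-1)$.

Form a base graph from nodes $v,z,s_1,\dots,s_q$ and the edges $zs_i$ by adding $r$ paths of length $k-1$ from $v$ to each $s_i$. All these paths have distinct new interior nodes. Call the last edge of each path, the one at $s_i$, *light*. Obtain $G$ by inflating every edge that is not light.

Every base node other than $v,s_1,\dots,s_q$ has at most $q$ base neighbors, and these separate it in $G$ from the remaining base nodes. Also, $\{v,z\}$ separates the nodes $s_i$ from one another. The only new links available to a conforming network $H$ are therefore the edges $vs_i$. By Lemma 5 with $h=2$, each inflated clique contributes at most $\sigma$.

Call an edge of $H$ a *connector* if it is light or has the form $vs_i$. The remaining part $R$ of the utility is the benefit of the light edges minus the cost of the connectors. Suppose that exactly $j$ of the nodes $s_i$ meet a connector. If $j=0$, then $R=0$.

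Let $j\ge1$, and consider a light edge $xs_i$ that is not built. Any path from $x$ to $s_i$ must first reach $v$, which takes at least $k-2$ steps. It then needs at least one more step. If $s_i$ meets no connector, it needs at least three more, since it must pass through $z$. There are at least $j$ connectors, and the direct benefit of each minus its cost is at most $b(1)-c\le0$. Therefore
$$
\begin{aligned}
R&\le j\big(b(1)-c\big)+r\big(jb(k-1)+(q-j)b(k+1)\big)\\
&\le qb(1)+r(q-1)b(k+1).
\end{aligned}
$$
The last bound also holds for $j=0$.

For comparison, build a star centered at a port on every inflated clique, and add $vz$. Each clique contributes $\sigma$, and the ends of every light edge are at distance $k$. The remaining part of the utility is $rqb(k)-rb(k-1)$, which exceeds the bound on $R$ by $r\eta-qb(1)>0$. ∎

## Appendix B: Proofs for Section V

### A. Proof of Corollary 2

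Two nonadjacent nodes with $\kappa_G\ge2$ lie in a common block. By Theorem 1, some BR has each of its edges inside the node set of a block. In any network with this property, a path between two nodes of a block stays in that block. The utility is then the sum of the utilities of the blocks, and these can be maximized independently. ∎

### B. Proof of Lemma 4

Suppose that the crossing edges join a node $v$ to a nonempty set $Z$. By Lemma 2, some served edge is unsafe. A path has at most two crossing edges, and two must be consecutive. So every shortest path for an unsafe edge crosses exactly once, and it meets $S$. In particular, the set $S'$ of nodes of $S$ reachable from $v$ in $H$ is nonempty.

For each $t\in S'$, fix a shortest path $Q_t$ from $v$ to $t$ in $H$. Only its first edge can be crossing. Define an integer $L_t\ge1$ and a network $H_t$ according to the type of $t$.

- *Type 1: $Q_t$ has no crossing edge.* Let $L_t$ be its length. Obtain $H_t$ from $H_0$ by joining $t$ to every node of $Z$.
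- *Type 2: $Q_t=v\,z\,w\cdots t$ with $z\in Z$*, where possibly $w=t$. Let $L_t$ be its length minus one. Obtain $H_t$ from $H_0$ by adding $vt$ and joining $w$ to every node of $Z$. Here $w\notin Z$ because $Q_t$ is shortest, and the edge $wz$ is already present.

In both cases $|H_t|\le|H|$. In $H_t$, the nodes of $Z$ are within distance two of one another and within distance $L_t+1$ of $v$. Thus safe edges have nonnegative gain, and unsafe edges have gain at least $-L_t$.

Fix an unsafe edge $e$ and a shortest path for it. Up to reversal, the path contains a subpath $z'\,v\cdots t$ or $v\,z'\cdots t$, with $z'\in Z$ and $t\in S'$. Substituting $Q_t$ for the part from $v$ to $t$ gives another shortest path, which must also cross exactly once. Hence $t$ has type 1 in the first case and type 2 in the second. Either way, the subpath has length $L_t+1$ and its ends are adjacent in $H_t$. So $e$ gains at least $L_t$ in $H_t$.

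Let $H'=H_s$ with probability $p_s$, for $s\in S'$. Below, $\lambda>0$ is the constant that makes these probabilities sum to one. If $q=2$, take $p_s=\lambda/L_s$. Then
$$
\mathbb E[\Gamma_e]\ge\lambda-(|S'|-1)\lambda\ge0.
$$
If $q\ge3$, take $p_s=\lambda/(\beta^{L_s}-\beta^{-L_s})$. Then
$$
\begin{aligned}
\mathbb E[\beta^{\Gamma_e}]-1
&\ge p_t(\beta^{L_t}-\beta^{-L_t})-\sum_{s\in S'}p_s(1-\beta^{-L_s})\\
&=\lambda\Big(1-\sum_{s\in S'}\frac1{1+\beta^{L_s}}\Big)\ge0,
\end{aligned}
$$
because the sum has at most $q$ terms, each at most $1/q$.

The distribution of $H'$ does not depend on $e$, so Lemma 1(a) applies. But every unsafe edge has positive gain with positive probability, a contradiction. ∎

### C. Proof of Theorem 2

For part 1, apply Lemma 4 with $A$ consisting of the given node and $S$ consisting of its neighbors in $G$.

For part 2, let $T$ be a $q$-completion. Since $T$ is chordal, its nodes can be ordered $v_1,\dots,v_n$ so that the later neighbors of each node form a clique. Suppose that $H$ has an edge outside $T$, and let $v=v_i$ be the earliest node incident with such an edge. Let $A$ be the node set of the component of $T[\{v_1,\dots,v_i\}]$ containing $v$. Let $S$ be the set of later $T$-neighbors of $v$, so that $|S|\le q$.

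We claim that every node $w\notin A$ with a $T$-neighbor in $A$ belongs to $S$. Such a node is later than $v$. Take a shortest path in $T$ from $v$ to $w$ with interior in $A$. If it had interior nodes, both path neighbors of the earliest one would be later than it, and hence adjacent. This would shorten the path. Thus $vw$ is an edge of $T$, proving the claim.

With $B=N\setminus(A\cup S)$, we obtain a separation of $T$, and hence of $G$. Every crossing edge of $H$ lies outside $T$, so its end in $A$ is $v$, by the choice of $v$. Moreover, an edge of $H$ at $v$ that lies outside $T$ leads to a later node outside $S$, so it is crossing. This contradicts Lemma 4.

For part 3, let $x,y$ be nonadjacent with $\kappa_G(x,y)\le2$. Choose a minimum separator $S$ between them. Let $A$ be the node set of the component of $G-S$ containing $x$, and let $B=N\setminus(A\cup S)$. By minimality, every node of $S$ has a neighbor in the component of $x$ and in that of $y$. Consequently $G[A\cup S]$ and $G[B\cup S]$, with $S$ made into a clique, are minors of $G$.

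Each of these two graphs therefore has a 2-completion. Gluing the completions along the clique $S$ gives a 2-completion of $G$ that omits $xy$. By part 2, $xy$ is not an edge of $H$.

Finally, three internally disjoint paths between nonadjacent nodes form a subdivision of $K_{2,3}$. An outerplanar graph has no such pair of nodes. ∎

### D. Proof of Theorem 3

For fixed $q$, a tree decomposition of width at most $q$ can be found in linear time [11]. Making each bag a clique gives a $q$-completion $T$. By Theorem 2, it suffices to optimize over subgraphs of $T$.

Consider labelings $\ell$ of the edges of $T$ by $\{1,\dots,n-1,\infty\}$. Call $\ell$ *valid* if every edge $xy$ with $1<\ell(xy)<\infty$ has a *witness*: a common $T$-neighbor $z$ with $\ell(xz)+\ell(zy)\le\ell(xy)$. The value of $\ell$ is
$$
\sum_{e\in E}b(\ell(e))-c\,|\ell^{-1}(1)|.
$$

If $\ell$ is valid and $H$ consists of the edges labeled one, induction on the labels gives $d_H(e)\le\ell(e)$. The utility of $H$ is then at least the value of $\ell$.

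Conversely, let $H$ be a subgraph of $T$ and put $\ell=d_H$. If $1<\ell(xy)<\infty$, a shortest path from $x$ to $y$ in $H$ forms a cycle of $T$ with the edge $xy$. A shortest cycle of $T$ through $xy$ among those nodes has no chord, so it is a triangle. Its third node lies on the path and is a witness. Thus $\ell$ is valid and has value $u(H|G)$. It follows that a valid labeling of maximum value yields a BR.

Every triangle of $T$ lies in a bag, so such a labeling can be found by dynamic programming from the leaves of the decomposition to a root. A state records, for each edge in the current bag, its label and whether a witness has been found. Adjacent bags must agree on shared labels, and witness indicators are combined by logical OR, one child at a time. At the highest bag containing an edge, we check its witness requirement and add its term to the value. There are at most $(2n)^{\binom{q+1}2}$ states per bag, which gives the stated bound. ∎
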